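\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{Records from partial comparisons by a single interchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ganesan (2018) showed that in an independent and identically distributed (i.i.d.) sequence with a continuous density, the record events defined by compatible comparison sets are independent and have distribution-free probabilities. We prove this in a few lines by interchanging two of the random variables. The proof uses no ranks, counting of permutations or integral recursion, and holds for every exchangeable sequence without ties.

Still for compatible comparison sets, the same step gives the law of the~\(r^{th}\) record value of a continuous i.i.d.\ sequence, correcting an exponent in the earlier formula. It also shows that for an arbitrary i.i.d.\ sequence, the probability of records at any prescribed finite set of indices differs from its distribution-free value by at most the mass of the largest atom.

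\vspace{0.1in} \noindent \textbf{Key words:} Records, partial comparisons, exchangeability, ties.

\vspace{0.1in} \noindent \textbf{AMS Subject Classification:} Primary: 60G70; Secondary: 60C05, 60G09.
\end{abstract}

\section{Introduction}\label{intro}
When each term of a continuous i.i.d.\ sequence is compared with all its predecessors, the record events are independent and the~\(n^{th}\) has probability~\(\frac{1}{n}\) (R\'enyi (1962); see also Nevzorov (2001)). The standard proofs first replace the sample by its rank permutation and show that this permutation is uniform. They then either encode it bijectively by sequential ranks, or condition on the ranks of the later terms as in Durrett (2010, Section~2.3). Ganesan (2018) extended the result to terms that are compared with only some of their predecessors. That proof strengthens the statement so as to track the last record value, and then solves an integral recursion.

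The purpose of this note is to show that neither the ranks nor the record values are needed. The familiar symmetry argument for the probability of \emph{one} record can be carried out inside the event that the later records occur, and independence follows at once.

\subsection*{Records from partial comparisons}
Let~\(X_1,X_2,\ldots\) be real random variables and fix a set of positive integers~\({\cal I} = \{n_1 < n_2 < \ldots\}.\) Each~\(n \in {\cal I}\) has a comparison set~\({\cal C}(n) \subseteq \{1,\ldots,n-1\},\) and we write
\begin{equation}\label{defs}
A_n := \Big\{X_n > \max_{j \in {\cal C}(n)} X_j\Big\}, \quad S(n) := {\cal C}(n) \cup \{n\}, \quad c(n) := \#S(n),
\end{equation}
with~\(\max \emptyset = -\infty.\) Thus~\(A_n\) is the event of a record at~\(n.\) Following Ganesan (2018), we call the comparison sets \emph{compatible} if for every~\(t \geq 1\)
\[(a1)\;\; {\cal C}(n_t) \subset {\cal C}(n_{t+1}) \qquad \text{and} \qquad (a2)\;\; n_t \in {\cal C}(n_{t+1}).\]
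Together these say that~\(S(n_t) \subseteq {\cal C}(n_{t+1}),\) and so
\begin{equation}\label{nest}
S(i) \subseteq {\cal C}(i') \quad \text{for all } i < i' \text{ in } {\cal I}.
\end{equation}

A sequence is \emph{exchangeable} if interchanging any two of its terms preserves its law, and it has \emph{no ties} if~\(\mathbb{P}(X_i = X_j) = 0\) for~\(i \neq j.\) An i.i.d.\ sequence with a continuous distribution function has both properties. The following result therefore contains the main theorem (Theorem~1) of Ganesan (2018).

\begin{Theorem}\label{thm_main}
Let~\(\{X_i\}\) be exchangeable with no ties and let the comparison sets be compatible. For all~\(k \geq 1\) and all~\(i_1 < \ldots < i_k\) in~\({\cal I},\)
\begin{equation}\label{prod}
\mathbb{P}\left(A_{i_1} \cap \ldots \cap A_{i_k}\right) = \frac{1}{c(i_1)\cdots c(i_k)}.
\end{equation}
Equivalently, the events~\(\{A_n\}_{n \in {\cal I}}\) are mutually independent and~\(\mathbb{P}(A_n) = \frac{1}{c(n)}.\)
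\end{Theorem}

Our contribution to Theorem~\ref{thm_main} is the proof, since the statement can also be deduced from older results. One may relabel the variables so that each~\(S(n_t)\) is an initial segment ending in~\(n_t,\) and then use one of the rank arguments above. One may also pass to ranks and apply the hook length formula for forests (Knuth (1973), Section~5.1.4, Exercise~20), in the form stated by Gessel and Seo (2006, Lemma~2.1). Both routes use symmetry and the absence of ties just to reach a uniform permutation, at which point independence is still to be proved. In Section~\ref{pfs1} these two facts give~(\ref{prod}) directly.

For~\(k=1\) our argument is the classical one, and the idea of splitting off the earliest record from the later ones is in Durrett's proof. For total comparisons, the shortcut we take may well be folklore.

We next consider record values. Let~\(L(r)\) be the~\(r^{th}\) smallest~\(n \in {\cal I}\) for which~\(A_n\) occurs, with~\(L(r) = \infty\) if there are fewer than~\(r\) records.

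\begin{Theorem}\label{thm_val}
Let~\(\{X_i\}\) be i.i.d.\ with a continuous distribution function~\(F\) and let the comparison sets be compatible. For all~\(r \geq 1\) and all real~\(x,\)
\begin{equation}\label{val}
\mathbb{P}\left(L(r) < \infty,\; X_{L(r)} < x\right) = \sum_{t \geq r} F^{c(n_t)}(x)\, \mathbb{P}\left(L(r) = n_t\right).
\end{equation}
\end{Theorem}

For total comparisons we have~\(c(n_t) = n_t\) and~(\ref{val}) is classical (see Nevzorov (2001)). Theorem~3 of Ganesan (2018) has the exponent~\(n_t\) for partial comparisons as well, and there it must be replaced by~\(c(n_t).\) For instance, take~\(n_t = t+1\) and~\({\cal C}(n_t) = \{n_s : s < t\}.\) Then~\(L(1) = 2\) always, so~\(X_{L(1)}\) has distribution function~\(F\) and not~\(F^2.\)

\subsection*{Records from discrete approximations}
When ties are possible, the proof of Theorem~\ref{thm_main} acquires one extra term. Bounding that term gives the following.

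\begin{Theorem}\label{thm_disc}
Let~\(\{X_i\}\) be i.i.d., put~\(a := \sup_x \mathbb{P}(X_1 = x)\) and let the comparison sets be compatible. For all~\(i_1 < \ldots < i_k\) in~\({\cal I},\) with~\(q := \frac{1}{c(i_1)\cdots c(i_k)},\)
\begin{equation}\label{disc}
0 \leq q - \mathbb{P}\left(A_{i_1} \cap \ldots \cap A_{i_k}\right) \leq a(1-q).
\end{equation}
\end{Theorem}

The upper bound is attained when~\(k=1,\) \(c(i_1) = 2\) and~\(X_1\) is uniform on a finite set, because then~\(\mathbb{P}(A_{i_1}) = \frac{1-a}{2}.\)

To apply Theorem~\ref{thm_disc}, let~\(f\) be a continuous density on~\([0,M],\) bounded by~\(C.\) Its~\(m^{th}\) discrete approximation gives mass~\(f(l/m)/Z_m\) to each integer~\(0 \leq l \leq Mm,\) where~\(Z_m := \sum_{l} f(l/m).\) The Riemann sums~\(Z_m/m\) tend to~\(1,\) so the error in~(\ref{disc}) is at most
\[a \leq \frac{C}{Z_m} \leq \frac{2C}{m}\]
for all~\(m\) beyond a threshold that depends only on~\(f\) and~\(M.\) This recovers Theorem~5 of Ganesan (2018), with a constant that no longer depends on the indices and with no assumption on the derivative of~\(f.\) For other effects of discretization on records from total comparisons, see Wergen et al.\ (2012).

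Section~\ref{pfs1} contains the proofs of Theorems~\ref{thm_main} and~\ref{thm_val}, and Section~\ref{pfs2} that of Theorem~\ref{thm_disc}.

\section{Proof of Theorems~\ref{thm_main} and~\ref{thm_val}}\label{pfs1}

\emph{Proof of Theorem~\ref{thm_main}}: Let~\(B := A_{i_2} \cap \ldots \cap A_{i_k},\) which is the whole space if~\(k=1.\) For~\(j \in S(i_1),\) let~\(E_j\) be the event that~\(X_j\) exceeds all the other variables indexed by~\(S(i_1).\) Interchanging~\(X_j\) and~\(X_{i_1}\) turns~\(E_j\) into~\(A_{i_1}.\) It leaves~\(B\) unchanged, because by~(\ref{nest}) it only reorders the terms inside each maximum that defines~\(B.\) Hence, by exchangeability,
\begin{equation}\label{swap}
\mathbb{P}(E_j \cap B) = \mathbb{P}(A_{i_1} \cap B).
\end{equation}
As there are no ties, almost surely exactly one~\(E_j\) occurs. Summing~(\ref{swap}) over~\(j \in S(i_1)\) therefore gives
\begin{equation}\label{step}
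\mathbb{P}(B) = c(i_1)\,\mathbb{P}(A_{i_1} \cap B),
\end{equation}
and~(\ref{prod}) follows by induction on~\(k.\) \qed

\bigskip

\emph{Proof of Theorem~\ref{thm_val}}: Fix~\(t \geq r\) and let~\(V := \{\max_{j \in S(n_t)} X_j < x\},\) so that~\(\mathbb{P}(V) = F^{c(n_t)}(x).\) If~\(i_1 < \ldots < i_k \leq n_t\) lie in~\({\cal I},\) then~\(S(i_1) \subseteq S(n_t),\) so the interchanges in the previous proof also leave~\(V\) unchanged. Thus~(\ref{step}) holds with~\(B \cap V\) in place of~\(B,\) and induction on~\(k\) gives
\[\mathbb{P}\left(A_{i_1} \cap \ldots \cap A_{i_k} \cap V\right) = \frac{\mathbb{P}(V)}{c(i_1)\cdots c(i_k)}.\]
Together with~(\ref{prod}), this shows that~\(A_{n_1},\ldots,A_{n_t},V\) are mutually independent. The event~\(\{L(r) = n_t\}\) is determined by~\(A_{n_1},\ldots,A_{n_t},\) and on it~\(X_{n_t} = \max_{j \in S(n_t)} X_j.\) Therefore
\[\mathbb{P}\left(L(r) = n_t,\; X_{n_t} < x\right) = \mathbb{P}\left(\{L(r) = n_t\} \cap V\right) = F^{c(n_t)}(x)\,\mathbb{P}(L(r) = n_t).\]
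Since~\(L(r) \geq n_r,\) summing over~\(t \geq r\) gives~(\ref{val}). \qed

\section{Proof of Theorem~\ref{thm_disc}}\label{pfs2}
We keep the notation of the proof of Theorem~\ref{thm_main} and write~\(c = c(i_1).\) Let~\(T\) be the event that the maximum of the variables indexed by~\(S(i_1)\) is attained more than once. The events~\(E_j\) together with~\(T\) partition the space, and~(\ref{swap}) used only exchangeability. So in place of~(\ref{step}) we have
\begin{equation}\label{step_tie}
\mathbb{P}(B) = c\,\mathbb{P}(A_{i_1} \cap B) + \mathbb{P}(B \cap T).
\end{equation}

List the~\(c\) variables indexed by~\(S(i_1)\) in order of index. If~\(T\) occurs, then one of the last~\(c-1\) equals the maximum of those listed before it. Each of these variables is independent of the preceding maximum, and so equals it with probability at most~\(a.\) Hence
\begin{equation}\label{tie}
\mathbb{P}(T) \leq (c-1)a.
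\end{equation}

We now use induction on~\(k.\) We have
\begin{equation}\label{hyp}
0 \leq cq - \mathbb{P}(B) \leq a(1-cq),
\end{equation}
since for~\(k=1\) all three terms are zero, while for~\(k \geq 2\) this is~(\ref{disc}) for the indices~\(i_2,\ldots,i_k.\) By~(\ref{step_tie}),
\[c\,\big(q - \mathbb{P}(A_{i_1} \cap B)\big) = \big(cq - \mathbb{P}(B)\big) + \mathbb{P}(B \cap T).\]
By~(\ref{tie}) and~(\ref{hyp}), the right side is nonnegative and at most
\[a(1-cq) + (c-1)a = ca(1-q).\]
Dividing by~\(c\) gives~(\ref{disc}). \qed

\end{document}
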